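# Fairness vs Performance Revisited: A Short Proof of the Threshold Characterization of the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary decision system can be judged by its utility for the decision maker and by its fairness toward the affected groups. Wilms and Heitz (2026) characterize the Pareto-optimal systems as group-specific lower-bound or upper-bound threshold rules on the success probability. Their proof uses a discretization, sixteen sign configurations, separate arguments for conditional metrics, and a passage to the limit. We replace these steps by one explicit perturbation and the intermediate value theorem. The same few lines cover all utility matrices, fairness scores, conditioning events and populations.

The original statement needs two qualifications, as counterexamples show. Atoms in the distribution of the success probability can force randomization at the threshold. There is also one degenerate case, in which all competing rules tie. For populations without atoms, we show that deterministic threshold rules attain the whole frontier even in that case.

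## 1 Introduction

In lending, hiring and medicine, a decision maker (DM) often has to accept or reject a decision subject (DS) before the relevant outcome is known. The rule that serves the DM best may distribute benefits unevenly across social groups. It is therefore natural to ask which rules are Pareto-optimal with respect to DM utility and group fairness.

Wilms and Heitz [1] answer this question for every fairness score computed from the groups' expected DS utilities, which may be conditioned on the outcome or on the decision. Their main theorem says that, within each group, a Pareto-optimal rule accepts exactly the individuals on one side of a threshold. This paper asks how little is needed to prove that theorem.

Our argument revises a given rule according to an affine function of the success probability. Where the function is positive, some rejections become acceptances. Where it is negative, some acceptances become rejections. By rotating the function, we find a revision that leaves the group's DS utility unchanged. Optimality then forces this revision to change no decision at all, which means that the rule was already a threshold rule.

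#### Contributions

- We give a short, self-contained proof of both theorems of [1] (Section 3.3). It uses no discretization, no separation theorem and no assumption on the distribution of the success probability.
- We isolate the degenerate case that the case analysis of [1] omits, and show that the literal statement fails there (Section 4).
- As a complement, we show that for populations without atoms every point of the frontier is attained by deterministic threshold rules, including in the degenerate case (Section 3.4).

## 2 Related research

### 2.1 Fairness metrics

We use the utility-based framework of Baumann et al. [2], as adopted in [1]. Each group is assigned a possibly conditional expected DS utility. Selection rates, error rates and predictive values are special cases. A fairness score aggregates these numbers, for example by an absolute difference or a minimum.

### 2.2 Fairness as a constraint

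Hardt et al. [3] and Corbett-Davies et al. [4] derive lower-bound threshold rules under parity constraints. Baumann et al. [5] find that parity of predictive values can call for upper-bound rules. Zeng et al. [6] treat linear disparity constraints through the generalized Neyman–Pearson lemma, whose necessity part is due to Dantzig and Wald [7] (see also [8, Theorem 3.6.1]).

Our proof ends at a sign condition of this classical type. Reading off a threshold from a single sign change is also standard, and Penn and Patty [9] use it to obtain both kinds of threshold in strategic classification. What we contribute is the short route to the sign condition.

Two ingredients are borrowed. The perturbation is a step of Smith's pairwise comparison dynamic [10], a relative of the positive-part map in Nash's existence proof [11]. Clearing the denominator of a ratio is a standard device in fractional programming [12].

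### 2.3 Fairness as a second objective

The fairness–accuracy frontier for linear disparities is described in [6]. Favier and Calders [13] use cake-cutting theory to show that optimizing fairness together with performance can force a preference for weaker candidates. The planar set of achievable confusion matrices, whose boundary consists of threshold rules, is described in [14, Lemma A.2]. The closest work is [1], which contains the only earlier proof we know for this class of fairness scores. Section 5 compares our argument with it and with proofs that could be assembled from the other tools above.

## 3 Determining the Pareto frontier

We fix the model (Section 3.1) and express utility differences through two affine functions (Section 3.2). We then prove the theorems (Section 3.3) and discuss attainment of the frontier (Section 3.4).

### 3.1 Problem statement and notation

An individual has an outcome $Y\in\{0,1\}$ and a feature vector $\vec x$ containing a group label $a\in A$. Each group has positive probability. The success probability is $p=P[Y=1\mid\vec x]$.

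A *decision rule* is a measurable function $d(\vec x)\in[0,1]$. Given $\vec x$, the decision $D\in\{0,1\}$ equals $1$ with probability $d(\vec x)$, independently of $Y$. We write $P_d$ and $E_d$ for probabilities and expectations under $d$, and we identify rules that agree almost surely. All proofs remain valid if rules may depend only on $(p,a)$.

The DM receives $U=u_{DY}$, where $u_{11}>u_{01}$ and $u_{00}>u_{10}$. A member of group $a$ receives $V=v^a_{DY}$, where the matrix $(v^a_{ij})$ is arbitrary. Let $C$ be the conditioning event $\{J=j\}$, with $J\in\{\emptyset,Y,D\}$ and $j\in\{0,1\}$. For $J=\emptyset$, it is the sure event.

The *level* of group $a$ under $d$ is $E_d[V\mid C,a]$. It is defined when $P_d[C\mid a]>0$. For a fixed group, $\mathcal D_\eta$ denotes the set of rules on that group with level $\eta$. We call $\eta$ *feasible* if this set is nonempty.

A rule is a *lower-bound threshold rule* on a group if, for some $t\in[0,1]$, it equals $1$ for $p>t$ and $0$ for $p<t$. An *upper-bound threshold rule* has the two values exchanged. If $p$ has no atoms in the group, for instance if it has a density $g(p|a)$ as in [1], these are exactly the deterministic rules
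$$d_{lb}=\mathbf 1[p\ge t]\qquad\text{and}\qquad d_{ub}=\mathbf 1[p<t].$$

### 3.2 Decision policies and utilities

Fix a group $a$ and write $\langle k,z\rangle=E[k(p)\,z(\vec x)\mid a]$. For any payoff $W=w_{DY}$, the expected gain from accepting rather than rejecting an individual is the affine function
$$G_W(p)=(w_{10}-w_{00})(1-p)+(w_{11}-w_{01})\,p .$$
Hence $E_e[W\mid a]-E_d[W\mid a]=\langle G_W,e-d\rangle$ for any two rules $d,e$. We apply this twice.

First, let $f=G_U$. Then $f(0)<0<f(1)$ and
$$E_e[U\mid a]-E_d[U\mid a]=\langle f,e-d\rangle. \tag{1}$$

Second, fix a feasible $\eta$ and let $h=G_W$ for $W=(V-\eta)\mathbf 1_C$, which is again a function of $(D,Y)$. A rule has level $\eta$ exactly when $C$ has positive probability and $W$ has mean zero in the group. So, for $d\in\mathcal D_\eta$,
$$e\in\mathcal D_\eta\quad\Longleftrightarrow\quad \langle h,e-d\rangle=0\ \text{ and }\ P_e[C\mid a]>0. \tag{2}$$

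We call $\eta$ a *tie level* if $h=cf$ for some $c\neq0$. By (1) and (2), all rules in $\mathcal D_\eta$ then have the same DM utility, so optimality within $\mathcal D_\eta$ says nothing about their shape. Tie levels never occur for selection rates or for $J=Y$. Appendix A lists all of them.

### 3.3 Pareto-optimal decision rules

We begin with a single group.

**Theorem 3.1.** *Given DM and DS utility matrices, a group $a$ and a conditioning event $C$, let $\eta$ be a feasible level that is not a tie level.*

*Then every rule that maximizes $E[U\mid a]$ over $\mathcal D_\eta$ is a lower-bound or upper-bound threshold rule. It is deterministic if $p$ has no atoms in the group.*

*Proof.* Let $d$ be a maximizer. Write $z^\pm=\max(\pm z,0)$, and choose $\varepsilon>0$ with $\varepsilon(|f|+|h|)\le\frac12$ on $[0,1]$. For $\theta\in[0,\pi]$, put
$$\ell_\theta=\varepsilon\,(f\sin\theta+h\cos\theta),\qquad d_\theta=d+(1-d)\,\ell_\theta^+-d\,\ell_\theta^- .$$
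Since $|\ell_\theta|\le\frac12$, we have $d_\theta\ge d/2$ and $1-d_\theta\ge(1-d)/2$. Thus $d_\theta$ is a decision rule, and $P_{d_\theta}[C\mid a]\ge\frac12P_d[C\mid a]>0$. Moreover,
$$\ell_\theta\,(d_\theta-d)=(1-d)(\ell_\theta^+)^2+d\,(\ell_\theta^-)^2\ \ge\ 0. \tag{3}$$

The function $\varphi(\theta)=\langle h,d_\theta-d\rangle$ is continuous, because $|d_\theta-d_{\theta'}|\le|\theta-\theta'|$. As $\ell_0=\varepsilon h$ and $\ell_\pi=-\varepsilon h$, (3) gives $\varphi(0)\ge0\ge\varphi(\pi)$. Choose $\theta$ with $\varphi(\theta)=0$, taking $\theta=\pi/2$ if $h=0$. If $h\ne0$, then $f$ and $h$ are linearly independent, since $\eta$ is not a tie level. Either way, $\ell_\theta$ is a nonzero affine function.

By (2), $d_\theta\in\mathcal D_\eta$, so optimality and (1) give $\langle f,d_\theta-d\rangle\le0$. Therefore
$$\langle\ell_\theta,d_\theta-d\rangle=\varepsilon\sin\theta\,\langle f,d_\theta-d\rangle\le0,$$
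and the nonnegative expression (3) vanishes almost surely. This says that $d=1$ where $\ell_\theta(p)>0$ and $d=0$ where $\ell_\theta(p)<0$. A nonzero affine function has at most one zero, so $d$ is a threshold rule. $\square$

We now pass to several groups. Let $FS$ be any real function of the groups' levels, and consider all rules for which these levels are defined. Replacing $FS$ by $-FS$ if necessary, we may assume that it is to be minimized.

**Definition 3.2.** A rule $d$ is *Pareto-optimal* if no rule $e$ satisfies $E_e[U]\ge E_d[U]$ and $FS_e\le FS_d$ with at least one inequality strict.

**Theorem 3.3.** *Given a DM utility matrix, group-specific DS utility matrices, a conditioning event and a fairness score, let $d$ be Pareto-optimal.*

*Then $d$ is a lower-bound or upper-bound threshold rule on every group whose level is not a tie level. It is deterministic on each such group in which $p$ has no atoms.*

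*Proof.* Let $\eta$ be the level of group $a$ under $d$. Suppose some rule in $\mathcal D_\eta$ had larger $E[U\mid a]$. Using it on group $a$ and keeping $d$ elsewhere would preserve all levels, hence $FS$, and would increase $E[U]=\sum_b P[b]\,E[U\mid b]$. This contradicts Pareto optimality. So $d$ is a maximizer over $\mathcal D_\eta$, and Theorem 3.1 applies. $\square$

This last reduction is the one used in [1].

The proof of Theorem 3.1 also recovers the criterion of [1] for the direction of the threshold. Suppose that $p$ has no atoms and that the maximizer is not a lower-bound rule. Then $\ell_\theta(0)>0>\ell_\theta(1)$. Since $f(0)<0<f(1)$ and $\sin\theta\ge0$, this forces $h(0)\cos\theta>0>h(1)\cos\theta$. Hence all maximizers are lower-bound rules whenever $h(0)h(1)\ge0$. This covers selection rates and every metric with $J=Y$.

### 3.4 Construction of the Pareto frontier

To locate the frontier, one needs only one rule for each of its points. For this purpose, tie levels are no exception.

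**Proposition 3.4.** *Suppose that $p$ has no atoms in any group.*

1. *Let $\eta$ be feasible for group $a$. If $J\ne D$, or if $\eta$ is a tie level, then some deterministic threshold rule maximizes $E[U\mid a]$ over $\mathcal D_\eta$.*
2. *For every $J$, every Pareto-optimal pair $(E[U],FS)$ is attained by group-specific deterministic threshold rules.*

The proof is in Appendix B. Thus the search over threshold combinations proposed in [1] misses no point of the frontier.

## 4 Illustrative examples

The following examples show that the qualifications above are needed. In each, $U=\mathbf 1[D=Y]$, so DM utility is accuracy.

**Tie levels.** Take $V=U$ and $J=\emptyset$, so that $h=f$. Let $FS$ be the absolute difference between the accuracies of two groups. Let $p$ be uniform on $[0,1]$ in group 0 and have density $6p(1-p)$ in group 1. The rule $\mathbf 1[p\ge\frac12]$ maximizes accuracy in each group, with values $\frac34$ and $\frac{11}{16}$. Every rule with $FS=0$ therefore has $E[U]\le\frac{11}{16}$.

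Use $\mathbf 1[p\ge\frac12]$ in group 1. In group 0, follow it with probability $\frac78$ and reverse it otherwise. The accuracy in group 0 becomes
$$\tfrac78\cdot\tfrac34+\tfrac18\cdot\tfrac14=\tfrac{11}{16}.$$
The resulting rule has $FS=0$ and $E[U]=\frac{11}{16}$, so it is Pareto-optimal. Yet it randomizes on all of group 0. Both theorems of [1], read literally, fail in this example. In agreement with Proposition 3.4, the rule $\mathbf 1[p\ge\frac14]$ on group 0 gives the same point.

**Atoms.** Take two equally large groups with $p\equiv\frac14$ and $p\equiv\frac34$. Let $r_0,r_1$ be their selection rates and $FS=|r_1-r_0|$. Then
$$E[U]=\tfrac12+\tfrac14(r_1-r_0)\le\tfrac12+\tfrac14FS,$$
so $(r_0,r_1)=(0,\frac12)$ is Pareto-optimal. Deterministic threshold rules have $r_a\in\{0,1\}$ and cannot attain this point.

**Conditioning on the decision.** Let $p$ be uniform and require $P[Y=1\mid D=1]=\frac14$. The rule $\mathbf 1[p<\frac12]$ shows that this level is feasible. Any rule at this level has accuracy $\frac12-\frac12P[D=1]$. Replacing $d$ by $d/2$ preserves the level and strictly increases accuracy, so no maximizer exists. This explains the hypothesis in Proposition 3.4(1).

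## 5 Comparison with other proofs

**Exchange between bins.** The proof in [1] divides $[0,1]$ into bins and changes the decisions in two bins at a time. The direction of improvement depends on the sign of $h$ and the shape of $f/h$, which leads to sixteen configurations for $J=\emptyset$. The events $Y=1$ and $D=1$ receive separate arguments, and the conclusion must then be carried to the limit of infinitely many bins. Here, (2) covers all five conditioning events, and (3) replaces the sign analysis.

**Convex geometry.** One can instead show that an optimal confusion matrix lies on the boundary of the achievable set. One must then prove that the boundary consists of threshold rules [14, Lemma A.2], and that no other rule has the same confusion matrix. Similarly, the necessity part of the generalized Neyman–Pearson lemma [7, 8] rests on a supporting hyperplane and assumes an interior constraint value, which leaves extreme levels to be treated separately. Our proof needs no information about the achievable set.

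**Comparison with a matching threshold rule.** A third route constructs a threshold rule that meets the constraint and compares it with the given rule, as in [4, 6] and Appendix B. Atoms then require a separate construction of the randomization at the threshold. For $J=D$, the comparison rule may also give $C$ probability zero. The rules $d_\theta$ avoid both problems: they are Lipschitz in $\theta$ for every population, and they retain at least half the probability of $C$.

## 6 Discussion and conclusions

The threshold structure of the Pareto frontier follows from the fact that accepting an individual changes both DM utility and the fairness constraint by affine functions of $p$. Identity (3) and the intermediate value theorem turn this fact into a proof. The only levels excluded from Theorem 3.1 are ones at which every competing rule is optimal.

We share the main limitations of [1]. Rules may be chosen separately for each group, utility matrices are constant within groups, and fairness depends on one level per group. The last restriction matters: fixing both error rates of a group fixes its confusion matrix, and DM utility then no longer distinguishes between the remaining rules.

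## Appendix A: Tie levels for each conditioning event

Let $p^*\in(0,1)$ be the zero of $f$. A level is a tie level exactly when $h$ is nonconstant and $h(p^*)=0$. Evaluating $G_W$ for $W=(V-\eta)\mathbf 1_C$, with the group index omitted, gives the following list.

| $C$ | $h(p)$ | Tie level exactly when |
|---|---|---|
| sure event | $(v_{10}-v_{00})(1-p)+(v_{11}-v_{01})p$ | $(v_{10}-v_{00},\,v_{11}-v_{01})$ is a nonzero multiple of $(u_{10}-u_{00},\,u_{11}-u_{01})$ |
| $Y=1$ | $(v_{11}-v_{01})p$ | never |
| $Y=0$ | $(v_{10}-v_{00})(1-p)$ | never |
| $D=1$ | $v_{10}(1-p)+v_{11}p-\eta$ | $v_{10}\ne v_{11}$ and $\eta=v_{10}(1-p^*)+v_{11}p^*$ |
| $D=0$ | $\eta-v_{00}(1-p)-v_{01}p$ | $v_{00}\ne v_{01}$ and $\eta=v_{00}(1-p^*)+v_{01}p^*$ |

The case distinctions in [1] place the zero of $h$ strictly to the left or strictly to the right of $p^*$. Tie levels are the omitted case of equality.

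## Appendix B: Proof of Proposition 3.4

This is the classical Neyman–Pearson comparison, combined with the rotation of Section 3.3. Theorems 3.1 and 3.3 do not depend on it.

*Part 1.* Fix $d\in\mathcal D_\eta$. If $\eta$ is not a tie level, let $k=f$. At a tie level, let $k$ be the constant $-1$ if $C=\{D=0\}$ and the constant $1$ otherwise. Then either $h=0$, or $k$ and $h$ are linearly independent. For $\theta\in[0,\pi]$, put
$$m_\theta=k\sin\theta+h\cos\theta,\qquad T_\theta=\mathbf 1[m_\theta>0].$$
Each $T_\theta$ is a deterministic threshold rule, and every rule $e$ satisfies
$$m_\theta\,(T_\theta-e)=|m_\theta|\,|T_\theta-e|. \tag{4}$$

We claim that for some $\theta$ we have $\langle h,T_\theta-d\rangle=0$ and $m_\theta(p)\ne0$ almost surely. If $h=0$, take $\theta=\pi/2$. Otherwise each $m_\theta$ has at most one zero, and this zero has probability $0$. So $T_{\theta'}\to T_\theta$ almost surely as $\theta'\to\theta$, and $\langle h,T_\theta-d\rangle$ is continuous in $\theta$ by bounded convergence. By (4), it is nonnegative at $0$ and nonpositive at $\pi$, which proves the claim.

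For this $\theta$ and any $e\in\mathcal D_\eta$, (2) gives $\langle h,T_\theta-e\rangle=0$. Hence (4) yields
$$\sin\theta\,\langle k,T_\theta-e\rangle=\langle\,|m_\theta|,\,|T_\theta-e|\,\rangle .$$
The right side is positive unless $e=T_\theta$. In both cases,
$$\langle k,T_\theta-e\rangle\ge0. \tag{5}$$

If $J\ne D$, the probability of $C$ does not depend on the rule. If $J=D$, then $\eta$ is a tie level by hypothesis, and (5) with $e=d$ says that $P_{T_\theta}[C\mid a]\ge P_d[C\mid a]>0$. So $T_\theta\in\mathcal D_\eta$ by (2). If $k=f$, it is a maximizer by (1) and (5). At a tie level, every member of $\mathcal D_\eta$ is a maximizer.

*Part 2.* By Theorem 3.3, a Pareto-optimal rule is already a deterministic threshold rule on each group that is not at a tie level. On each remaining group, replace it by the rule from Part 1. This changes neither the group's level nor its DM utility, so $(E[U],FS)$ is unchanged. $\square$
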